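# Selfish Bin Covering on Uniformly Random Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much social welfare the strong Nash equilibria of selfish bin covering lose on a typical instance. The $n$ item sizes are independent and uniform on $\{1,\dots,b-1\}$, the bin volume $b$ tends to infinity with $n$, and all bounds hold asymptotically with high probability. Every strong equilibrium attains at least $3/4$ of the optimum, and this is tight when $b=o(n^3)$. The best strong equilibrium is asymptotically optimal if and only if $b=o(n)$. For $n\ll b\ll n^2$ it attains between $5/6$ and $6/7$ of the optimum. For real sizes uniform on $(0,1)$, the strong equilibrium is unique and attains between $0.75$ and $0.781$ of the optimum. On the same real sizes, the Subset Sum heuristic for bin packing uses over 10% more bins than an optimal packing.

## 1 Introduction

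An instance of bin covering consists of $n$ items with positive integer sizes $a_1,\dots,a_n$ and a volume $b$ larger than every size. A bin is *covered* when its items have total size at least $b$, and a planner wants as many covered bins as possible.

In *selfish bin covering* (SBC), introduced by Cao and Yang [3], there is no planner. Each covered bin earns 1, which its members divide in proportion to their sizes. Every item therefore wants to be in a covered bin of the least possible total size. A partition is a *strong Nash equilibrium* (SNE) if no group of items can all gain by forming a new bin. Cao and Yang prove that in the worst case even the best SNE covers only half of the optimal number of bins.

Their example uses two carefully matched sizes. Does the loss survive when the sizes are drawn at random? For uniformly distributed sizes the planner's task is easy. Matching small items with large ones covers about $n/2$ bins, and nearly all of them are overfilled by a vanishing fraction. Nearly every item is then close to its best possible payoff, so one might expect a nearly optimal equilibrium to exist.

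The answer turns out to depend on the precision of the sizes. There are about $n^k/k!$ groups of $k$ items, so large groups can get closer to the volume $b$ than pairs can. When the sizes are fine enough to show this difference, large groups form first and use up the small items that the large items need.

Formally, let $G$ be an instance whose sizes are independent and uniform on $\{1,\dots,b-1\}$, where $b=b(n)\to\infty$. Let $p(\pi)$ be the number of bins covered by a partition $\pi$, and let $OPT(G)$ be its maximum. We study the random variables
$$PoA^{SNE}=\min_{\pi\in SNE(G)}\frac{p(\pi)}{OPT(G)},\qquad PoS^{SNE}=\max_{\pi\in SNE(G)}\frac{p(\pi)}{OPT(G)}.$$

Table 1 collects the results. Each entry holds with probability tending to 1, and numerical values are up to an additive $o(1)$. We write $f\ll g$ for $f=o(g)$.

**Table 1.** Main results

| Sizes | $PoA^{SNE}$ | $PoS^{SNE}$ |
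|---|---|---|
| $1\ll b=O(n)$ | $3/4$ | $1-\Theta(\sqrt{b/n})$ |
| $n\ll b\ll n^2$ | $3/4$ | in $[5/6,\ 6/7]$ |
| $n^2\ll b\ll n^3$ | $3/4$ | in $[3/4,\ 5/6]$ |
| $b\gg n^3$ | in $[3/4,\ 57/70]$ | in $[3/4,\ 57/70]$ |
| $b$ superpolynomial, or real sizes | in $[3/4,\ 82/105]$ | in $[3/4,\ 82/105]$ |

The guarantee of $3/4$ already holds for the weaker fireable Nash equilibrium of type (III) defined in [3]. Where the table gives an interval, we have not determined the exact value. Section 6 carries the main argument over to bin packing.

## 2 Related work

**Selfish bin covering** has, to our knowledge, been analyzed only in the worst case. Cao and Yang [3] show that the prices of anarchy and stability for SNE are both $1/2$, and that SNEs are the outputs of a greedy procedure. That characterization is our starting point. Li, Fang and Liu [13] study a different payoff rule.

**The average case of bin covering** has been studied for algorithms. For uniform real sizes, Csirik et al. [7] show that a pairing heuristic is asymptotically optimal and that Next Fit attains a fraction $2/e\approx0.736$ of the optimum. Further results are in [5, 10]. By our bounds, unrestricted cooperation among selfish items does only slightly better than Next Fit on these instances. That discrete and continuous uniform distributions can behave differently is known from bin packing [6].

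**Selfish bin packing** is closely tied to the Subset Sum heuristic, which repeatedly fills one bin as fully as possible. Epstein and Kleiman [8] show that its outputs are exactly the strong equilibria of the packing game. Its asymptotic worst-case ratio was bounded by Caprara and Pferschy [4] and determined to be about $1.6067$ by Epstein, Kleiman and Mestre [9]. Its tendency to spend small items early is familiar from experiments, where it is called Minimum Bin Slack [11]. We know of no earlier proof that it is asymptotically suboptimal on uniform sizes. First Fit, Best Fit and First Fit Decreasing are all asymptotically optimal there [2, 14, 16].

**Hypergraph methods** supply two ingredients. We construct equilibria using Kahn's fractional form of the Frankl–Rödl–Pippenger theorem [12]. In Lemma 4 we control an arbitrary independent set through a small subset of it and take a union bound over such subsets. This idea comes from the container method [1, 15], although we need no container theorem.

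## 3 Notations and preliminaries

Put $x_j=a_j/b$, and say that item $j$ *lies in* an interval $I$ if $x_j\in I$. For a set $B$ of items let $s(B)=\sum_{j\in B}a_j$. If $s(B)\ge b$, then $B$ is covered and its *excess* is $s(B)/b-1$. A covered set is *exact* if its excess is 0, and *minimal* if no proper subset is covered. A minimal covered set has at least two members, and each member's $x_j$ is larger than the excess.

We consider partitions with at most one uncovered bin. The excess of an item is the excess of its bin, or $+\infty$ if its bin is uncovered. A covered set *blocks* $\pi$ if its excess is smaller than that of each of its members. The two equilibria of [3] that we use are as follows.

- $\pi$ is an SNE if no set blocks it.
- $\pi$ is an FNE(III) if its covered bins are minimal, and it is not blocked by any minimal covered set made of one item and a subset of another bin.

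The next lemma is essentially contained in [3].

**Lemma 1.** *(a) Every family of disjoint exact sets is part of some SNE.*

*(b) Every SNE is an FNE(III), and no two-element set blocks an FNE(III).*

*Proof.* By [3, Lemma 5], the SNEs are the partitions obtained by repeatedly removing a covered set of least total size until none remains. This procedure may begin with the given exact sets, which proves (a).

A non-minimal covered bin contains a blocking set, so every SNE is an FNE(III). In an FNE(III), a blocking pair from two different bins is excluded by definition. A blocking pair within one bin would make that bin covered and non-minimal. ∎

"With high probability" (whp) means with probability tending to 1 as $n\to\infty$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and $b\to\infty$, whp
$$\#\{j:x_j\in I\}=n|I|+o(n)\quad\text{uniformly over intervals } I\subseteq[0,1].\tag{1}$$
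In particular $\sum_jx_j=n/2+o(n)$.

We also use the bounded differences inequalities. Suppose a function of at most $n$ independent variables changes by at most $c$ when one variable changes. Then its variance is $O(c^2n)$, and it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(c^2n))$.

The following is the usual pairing bound (cf. [7]).

**Lemma 2.** *$OPT\le n/2$, and $\mathbb E[n/2-OPT]=O(\sqrt n)$.*

*Proof.* A covered bin needs two items. Let
$$r=\max_a\big(\#\{j:a_j\le a\}-\#\{j:a_j\ge b-a\}\big)\ge0 .$$
The two counts have the same mean, so $\mathbb E r=O(\sqrt n)$ by the DKW inequality. For $i>r$, the $i$-th smallest and the $(i-r)$-th largest sizes add up to at least $b$. This gives $\lfloor(n-r)/2\rfloor$ disjoint covered pairs. ∎

Let $c_k$ be the fraction of all items that are in covered bins with at least $k$ members. An item in a covered bin with $m$ members contributes $\frac1m=\frac12-\sum_{k=3}^m\frac1{k(k-1)}$ to $p(\pi)$. Hence
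$$\frac{p(\pi)}n\le\frac12-\Lambda,\qquad\text{where }\Lambda=\sum_{k\ge3}\frac{c_k}{k(k-1)}.\tag{2}$$

Our constructions use the following result.

**Kahn's theorem [12].** *For every $k$ and $\varepsilon>0$ there is a $\delta>0$ with the following property. Suppose the edges of a $k$-uniform hypergraph have nonnegative weights with total $W$. Suppose the edges containing any one vertex weigh at most $1$ in total, and those containing any two distinct vertices weigh at most $\delta$ in total. Then there are at least $(1-\varepsilon)W$ pairwise disjoint edges.*

**Lemma 3.** *Fix $k\ge3$ and $\tau,C>0$, and let $b=o(n^{k-1})$. Let $\xi$ be an auxiliary random vector in $\{1,\dots,b-1\}^k$ with coordinate sum $b$, such that*

*(i) $\Pr(\xi=v)\le Cb^{1-k}$ for every vector $v$;*

*(ii) $\tau\sum_{r=1}^k\Pr(\xi_r=a)\le1/b$ for every integer $a$.*

*Then whp there are at least $(\tau-o(1))n$ disjoint $k$-tuples of items whose size vectors are possible values of $\xi$.*

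*Proof.* Give an ordered $k$-tuple of distinct items with size vector $v$ the weight
$$w=\tau n^{1-k}(b-1)^k\Pr(\xi=v).$$
Then $\mathbb Ew=\tau n^{1-k}$, and always $w\le\omega:=\tau Cbn^{1-k}=o(1)$.

By (i), any $l\le k-1$ coordinates of $\xi$ take prescribed values with probability at most $Cb^{-l}$. So, given the sizes of any $l\le k-1$ members of a tuple, its expected weight is at most $\tau Cn^{1-k}$. The weights of two tuples are independent given the sizes of their common members. For two tuples with different underlying sets, the product of the weights therefore has expectation $O(n^{2-2k})$. The same holds given the size of one common member.

Let $W$ be the total weight. Let $d(i)$ and $d(i,j)$ be the total weights of the tuples containing $i$, and both $i$ and $j$. In the following estimates the terms with $\omega$ come from pairs of tuples with the same underlying set.

- There are $O(n^{2k-1})$ intersecting pairs of tuples. So $W$ has mean $(\tau-o(1))n$ and variance $O(n+\omega n)$.
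- Given $a_i$, the mean of $d(i)$ is at most 1 by (ii). There are $O(n^{2k-3})$ pairs of tuples sharing $i$ and another item, so its conditional variance is $O(1/n+\omega)$. Hence $\mathbb E\sum_i(d(i)-1)_+=o(n)$.
- There are $O(n^{2k-4})$ pairs of tuples sharing $i$ and $j$, so $\mathbb E\,d(i,j)^2=O(n^{-2}+\omega/n)$. Hence $\mathbb E\sum_{i<j}d(i,j)^2=o(n)$.

Fix $\varepsilon$ and take $\delta$ from Kahn's theorem. Delete all tuples containing a pair with $d(i,j)>\delta$, and then lower weights until every $d(i)\le1$. The weight lost is at most
$$\delta^{-1}\sum_{i<j} d(i,j)^2+\sum_i(d(i)-1)_+,$$
which is $o(n)$ whp. Apply Kahn's theorem to the underlying sets of the tuples of positive weight, and let $\varepsilon\to0$. ∎

## 4 Fireable Nash equilibrium

Minimality and the absence of blocking pairs already guarantee $3/4$. For $b=o(n^3)$, stability against larger groups adds nothing to this guarantee.

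**Theorem 1.** *Let $b\to\infty$.*

*(a) Whp every FNE(III), and hence every SNE, covers at least $(3/4-o(1))OPT$ bins.*

*(b) If $b=o(n^3)$, then whp some SNE covers at most $(3/4+o(1))OPT$ bins. In this range the prices of anarchy for both FNE(III) and SNE tend to $3/4$ in probability.*

*Proof.* (a) For $0<t<1$ let $M(t)$ be the number of covered bins with excess greater than $t$. By minimality, their members lie in $(t,1)$.

Fix an odd integer $q\ge3$ and let $t\ge2/q$. Cut $(t,1]$ into the intervals $I_i=(t+(i-1)h,\,t+ih]$ for $1\le i\le q$, where $h=(1-t)/q$. For $1\le i\le(q-1)/2$,
$$I_i+I_{q-i}=(1+t-2h,\ 1+t]\subseteq[1,\ 1+t].$$
There is no blocking pair, so one of $I_i$ and $I_{q-i}$ contains no item of excess greater than $t$. The members of the $M(t)$ bins thus occupy at most $(q+1)/2$ of the intervals. Each bin has at least two members, so by (1), uniformly in $t\geq 2/q$,
$$M(t)\le\frac{q+1}4\,hn+o(n)\le\frac{(1-t)n}4+\frac nq+o(n).$$

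For $t<2/q$ we use $M(t)\le n/2$. The total excess of the covered bins is therefore
$$\int_0^1M(t)\,dt\le \frac n8+\frac{2n}q+o(n).$$
The sum of $x_j$ over the covered bins is $n/2+o(n)$, and it equals $p(\pi)$ plus the total excess. Hence $p(\pi)\ge3n/8-2n/q-o(n)$. Since $q$ is arbitrary, (a) follows.

(b) We let the items of size below $b/2$ form exact quadruples among themselves. Fix a small $\varepsilon>0$. Take independent uniform integers $u\in[4\varepsilon b,(\frac12-4\varepsilon)b]$ and $\nu_1,\nu_2,\nu_3\in[-\varepsilon b,\varepsilon b]$, and put
$$\xi=\big(u+\nu_1,\ \ u+\nu_2,\ \ \lfloor b/2\rfloor-u+\nu_3,\ \ \lceil b/2\rceil-u-\nu_1-\nu_2-\nu_3\big).$$
For large $b$ the coordinates are positive and sum to $b$. Conditioning on $u$ gives condition (i) of Lemma 3. Conditioning on the $\nu_r$ gives $\Pr(\xi_r=a)\le1/((\frac12-8\varepsilon)b-1)$, so (ii) holds with $\tau=\frac18-3\varepsilon$.

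Whp we obtain $Q\ge(\tau-o(1))n$ disjoint exact quadruples, and by Lemma 1 some SNE contains them. It covers at most $Q+(n-4Q)/2\le(\frac38+3\varepsilon+o(1))n$ bins. Lemma 2 completes the proof. ∎

## 5 Strong Nash equilibrium

We now turn to the best SNE.

### 5.1 Coarse sizes

**Theorem 2.** *If $b\to\infty$ and $b=O(n)$, then whp the best SNE covers $OPT-\Theta(\sqrt{nb})$ bins. The implied constants depend only on an upper bound for $b/n$.*

*Proof.* By Lemma 2, whp $OPT=n/2-o(\sqrt{nb})$, so we may compare with $n/2$. Let $n_a$ be the number of items of size $a$. Put $\mu(a)=(n_a-n_{b-a})_+$ and $\rho=n/(b-1)$. Note that $\rho$ is bounded away from 0.

A maximal family of disjoint exact pairs misses at most $U+1$ items, where $U=\sum_{a<b/2}|n_a-n_{b-a}|$. Since $\mathbb E(n_a-n_{b-a})^2=2\rho$ for $a<b/2$, we have $\mathbb EU=O(\sqrt{nb})$. By bounded differences, $U$ has variance $O(n)$. Extending the pairs to an SNE gives $p(\pi)\ge n/2-O(\sqrt{nb})$ whp.

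For the other direction let $h=\lfloor b/3\rfloor$ and $m=\lfloor b/20\rfloor$, and consider the triples of sizes
$$V_i=\{h+i,\ \ h+m+i,\ \ b-2h-m-2i\},\qquad1\le i\le m.$$
Each sums to $b$, and the $3m$ values are distinct, positive and below $b/2$.

In an SNE, the items outside exact bins contain no exact triple. So each $V_i$ contains a value $a$ such that all items of size $a$ are in exact bins. At most $n_{b-a}$ of these items are in bins with two members, so at least $\mu(a)$ are in bins with three or more. Hence every SNE satisfies
$$nc_3\ge Y:=\sum_{i=1}^m\min_{a\in V_i}\mu(a).$$

The six counts $n_a,n_{b-a}$ with $a\in V_i$ are within total variation distance $O(1/b)$ of independent Poisson variables with mean $\rho$. The difference of two such variables is at least $\sqrt\rho$ with probability bounded away from 0. This is immediate for $\rho$ in a compact subset of $(0,\infty)$, and follows from the central limit theorem for large $\rho$. Thus $\mathbb EY=\Omega(m\sqrt\rho)=\Omega(\sqrt{nb})$.

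By bounded differences, $Y$ has variance $O(n)$. By (2), whp every SNE has $p(\pi)\le n/2-Y/6=n/2-\Omega(\sqrt{nb})$. ∎

### 5.2 Large coalitions are unavoidable

Fix $k\ge3$ and suppose $b\gg n^{k-2}$. Let $D=\lfloor b\,n^{3/2-k}\rfloor$, and let $T$ be a fixed set of $D+1$ consecutive integers containing $b$. Call a set $B$ of items *tight* if $s(B)\in T$. The window is chosen so that tight sets with fewer than $k$ members are rare, while those with $k$ members are hard to avoid.

**Lemma 4.** *Whp the following holds for every family $\mathcal F$ of disjoint tight sets such that the items outside $\mathcal F$ contain no tight $k$-set. Let $f_l$ be the fraction of all items that are in sets of $\mathcal F$ with at least $l$ members. Then*
$$\begin{aligned}7f_3+2f_4&\ge3-o(1)&&\text{if }k=3,\\ (k-1)f_k+f_{k+1}&\ge1-o(1)&&\text{if }k\ge4.\end{aligned}\tag{3}$$

*Proof.* Put $\delta=(D+1)/(b-1)$ and $\gamma=n^{k-2}\delta$. Then $n^{-1/2}\le\gamma=o(1)$. Fix a small $\eta>0$ such that $1/k$ is a multiple of $\eta$, and let $n$ be so large that $D<\eta b$. Implied constants may depend on $k$.

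**Step 1: two first moment estimates.** A given nonempty set is tight with probability at most $\delta$. So the expected number of tight sets with fewer than $k$ members is $O(n^{k-1}\delta)=O(\gamma n)$. Whp there are $o(n)$ of them.

Let $z=\lceil n\gamma^{1/(2k)}\rceil$. Then $z=o(n)$, $z\to\infty$ and $z^{k-2}\ge n^{k-2}\gamma^{1/2}$. Call a set of $z$ items *spread* if it has at least $\frac12\binom z{k-2}$ subsets of cardinality $k-2$ whose total sizes differ pairwise by more than $D$.

Consider the pairs of distinct $(k-2)$-sets of items whose total sizes differ by at most $D$. Their expected number is at most $2\delta n^{2k-4}=2\gamma n^{k-2}=o(z^{k-2})$. Discarding one set from each such pair shows that whp *every* set of $z$ items is spread.

**Step 2: a nearly regular graph.** Let $\alpha\in[0,1/k)$ be a multiple of $\eta$, and put
$$\beta=1-(k-1)\alpha,\qquad J=(\alpha,\beta),\qquad J_0=(\alpha+\eta,\ \beta-k\eta).$$
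Thus $|J|=1-k\alpha$. The interval $J_0$ may be empty.

Fix a set $Z$ of $z$ items and condition on their sizes. Suppose that $Z$ is spread and lies in $(\alpha,\alpha+\eta]$. Define
$$S=\{t-s(Y):\ t\in T,\ Y\subseteq Z,\ |Y|=k-2\}.$$
Since $Z$ is spread, $|S|\ge\frac12\binom z{k-2}(D+1)$. Therefore
$$d:=\frac{(n-z-1)|S|}{b-1}=\Omega(n\gamma^{3/2})=\Omega(n^{1/4}).$$
Also $S/b\subseteq(\alpha+\beta-k\eta,\ \alpha+\beta+\eta)$, and so
$$S/b-x\subseteq J\quad\text{for every }x\in J_0.\tag{4}$$

Let $\Gamma$ be the graph on the items outside $Z$ that lie in $J$, in which distinct $i$ and $j$ are adjacent if $a_i+a_j\in S$. Given the size of a vertex $i$, its degree is binomial with mean at most $d$. If $x_i\in J_0$, the mean is exactly $d$, by (4). In particular, the number $e(\Gamma)$ of edges has mean at most $(|J|+o(1))nd/2$.

Let $A$ be the largest cardinality of an independent set of $\Gamma$ lying in $J_0$. The degrees in an independent set add up to at most $e(\Gamma)$, so
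$$dA\le e(\Gamma)+\sum_{i:\,x_i\in J_0}|\deg(i)-d| .$$
The last sum has mean at most $n\sqrt d$. Hence $\mathbb EA\le(|J|/2+o(1))n$.

Changing the size of one item outside $Z$ affects only one vertex, so it changes $A$ by at most 1. For large $n$, uniformly in the conditioning,
$$\Pr\big(A>(|J|/2+\eta)n\big)\le e^{-\eta^2n}.$$
There are only $\binom nz=e^{o(n)}$ choices of $Z$, and boundedly many choices of $\alpha$. So whp $A\le(|J|/2+\eta)n$ for every $\alpha$ and every spread $Z$ lying in $(\alpha,\alpha+\eta]$.

From now on we assume (1) and the conclusions of Steps 1 and 2. The rest of the proof is deterministic.

**Step 3: the items that $\mathcal F$ must contain.** Let $R$ be the set of items outside $\mathcal F$. Let $\alpha$ be the least multiple of $\eta$ in $[0,1/k)$ such that $R$ has at least $z$ items in $(\alpha,\alpha+\eta]$. If there is none, put $\alpha=\beta=1/k$ and $J=\emptyset$. In either case $R$ has at most $z/\eta=o(n)$ items in $(0,\alpha]$.

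If $\alpha<1/k$, choose a set $Z\subseteq R$ of $z$ items in $(\alpha,\alpha+\eta]$. The items of $R$ in $J_0$ are independent in the corresponding graph $\Gamma$. Indeed, an edge among them, together with a suitable $Y\subseteq Z$, would be a tight $k$-set in $R$. So $R$ has at most $(|J|/2+O(\eta))n$ items in $J$.

In both cases, $\mathcal F$ contains all but $o(n)$ of the items in $(0,\alpha]$, and at least $((1-k\alpha)/2-O(\eta))n$ items in $J$.

**Step 4: weights.** Give an item weight $k$ if it lies in $(0,\alpha-\eta]$, weight 2 if it lies in $J$, and weight 0 otherwise. By Step 3, the items in $\mathcal F$ have total weight at least
$$\big(k\alpha+(1-k\alpha)-O(\eta)\big)n=(1-O(\eta))n .$$

Consider a tight $k$-set. If $k-1$ of its members have weight $k$, then the last member has $x_j>1-\eta-(k-1)(\alpha-\eta)\ge\beta$, so it has weight 0. Otherwise at most $k-2$ members have weight $k$. The set therefore weighs at most
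$$\max\{k(k-1),\ k(k-2)+4\},$$
which is 7 for $k=3$ and $k(k-1)$ for $k\ge4$.

Larger sets weigh at most $k$ per member, and by Step 1 smaller tight sets weigh $o(n)$ in total. Thus
$$1-O(\eta)\le\tfrac73(f_3-f_4)+3f_4\quad\text{if }k=3,$$
$$1-O(\eta)\le(k-1)(f_k-f_{k+1})+kf_{k+1}\quad\text{if }k\ge4.$$
Letting $\eta\to0$ gives (3). ∎

**Lemma 5.** *Fix $K\ge3$. Suppose nonnegative numbers $c_3,c_4,\dots$ satisfy (3), with $c$ in place of $f$, for $k=3,\dots,K$. Then $\Lambda\ge\lambda_K-o(1)$, where*
$$\lambda_3=\frac1{14},\qquad\lambda_4=\frac1{12},\qquad\lambda_K=\frac{23}{210}-\frac1{2K(K+1)}\quad(K\ge5).$$

*Proof.* Use the multipliers $\frac1{42},\frac1{84},\frac1{105}$ for $k=3,4,5$, and $\frac1{(k-1)k(k+1)}$ for $k\ge6$, and add the inequalities with $k\le K$. The coefficients of $c_3,c_4,c_5,c_6$ are at most $\frac16,\frac1{12},\frac1{20},\frac1{30}$ respectively. For $k\ge7$ the coefficient of $c_k$ is at most
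$$\frac1{(k-2)(k-1)k}+\frac1{k(k+1)}\le\frac1{k(k-1)}.$$
So the left side is at most $\Lambda$. The right side is $\lambda_K-o(1)$, using $\sum_{k=6}^K\frac1{(k-1)k(k+1)}=\frac1{60}-\frac1{2K(K+1)}$ for $K\geq5$. ∎

### 5.3 Main results

**Theorem 3.** *Fix $K\ge3$. If $b\gg n^{K-2}$, then whp $PoS^{SNE}\le1-2\lambda_K+o(1)$. In particular, whp $PoS^{SNE}$ is at most*

- *$6/7+o(1)$ if $b\gg n$;*
- *$5/6+o(1)$ if $b\gg n^2$;*
- *$57/70+o(1)$ if $b\gg n^3$;*
- *$82/105+o(1)$ if $b$ grows faster than every power of $n$.*

*Proof.* For each $k=3,\dots,K$, apply Lemma 4 with $T=\{b,\dots,b+D\}$. Given an SNE, let $\mathcal F$ be its family of tight bins. Every other item has excess greater than $D/b$, so a tight set of such items would block. Hence (3) holds, and it remains true when each $f_l$ is replaced by $c_l\ge f_l$. Now use Lemma 5, inequality (2) and Lemma 2. For the last item let $K\to\infty$. ∎

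**Corollary 1.** *Let $b\to\infty$. Then $PoS^{SNE}\to1$ in probability if and only if $b=o(n)$.*

*Proof.* If $b=o(n)$, use Theorem 2. Otherwise $b/n$ tends to a positive constant or to infinity along a subsequence. Along it, Theorem 2 or Theorem 3 bounds $PoS^{SNE}$ away from 1 whp. ∎

**Corollary 2.** *Let the sizes be independent and uniform on $(0,1)$, with volume $1$. Whp the SNE $\pi$ is unique, and*
$$\frac34-o(1)\le\frac{p(\pi)}{OPT}\le\frac{82}{105}+o(1).$$

*Proof.* Let $y_j$ be the real sizes. Put $b=5^n$ and $a_j=\lceil(b-1)y_j\rceil$. The $a_j$ are independent and uniform on $\{1,\dots,b-1\}$, and $|a_j/b-y_j|\le1/b$.

With probability $1-O(4^nn/b)=1-o(1)$, the subset sums of the $y_j$ are at distance more than $2n/b$ from each other and from 1. The two instances then have the same covered sets, in the same strict order of total size. So they have the same optimum, and the greedy procedure in the proof of Lemma 1 has the same unique output on both. Apply Theorems 1 and 3. ∎

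The bound $6/7$ is not far from the truth.

**Theorem 4.** *If $b\to\infty$ and $b=o(n^2)$, then whp $PoS^{SNE}\ge5/6-o(1)$.*

*Proof.* We first put the items in $(0,1/3)$ into exact triples, two to a triple. We then show that nearly all other items end up in pairs.

**Step 1: the triples.** Fix an integer $q\ge1$ and let $I_i=(\frac{i-1}{3q},\frac i{3q})$ for $1\le i\le q$. The intervals $I_i$ and $1-2I_i$ are pairwise disjoint and fill $(0,1)$ up to endpoints.

Fix $i$ and a small $\varepsilon>0$. Take independent uniform integers
$$u\in\Big[\tfrac{2(i-1)b}{3q}+4\varepsilon b,\ \tfrac{2ib}{3q}-4\varepsilon b\Big],\qquad\nu_1,\nu_2\in[-\varepsilon b,\varepsilon b],$$
and put
$$\xi=\big(\lfloor u/2\rfloor+\nu_1,\ \ \lceil u/2\rceil+\nu_2,\ \ b-u-\nu_1-\nu_2\big).$$
For large $b$, the first two coordinates are in $bI_i$ and the third is in $b(1-2I_i)$. Conditioning on $u$ gives condition (i) of Lemma 3. Conditioning on $\nu_1,\nu_2$ gives $\sum_r\Pr(\xi_r=a)\le4/((\frac2{3q}-8\varepsilon)b-1)$, so (ii) holds with $\tau=\frac1{6q}-3\varepsilon$.

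Letting $\varepsilon\to0$, we get whp $n/(6q)+o(n)$ disjoint exact triples for each $i$. Up to $o(n)$ items, they use all the items in $I_i$ and a quarter of those in $1-2I_i$.

Now let $q\to\infty$ sufficiently slowly. Whp we obtain $n/6+o(n)$ disjoint exact triples such that the set $X$ of remaining items satisfies
$$\#\{j\in X:x_j\in I\}=\tfrac34\,n\,\big|I\cap(\tfrac13,1)\big|+o(n)\tag{5}$$
uniformly over intervals $I$. Let $\pi$ be an SNE containing these triples. Its other bins partition $X$.

**Step 2: the pairs.** Fix a small $\eta>0$ with $1/\eta$ an integer. By the pigeonhole principle, there is a $t\in\{\eta,\eta^2,\dots,\eta^{1/\eta}\}$ such that at most $\eta n$ items have excess in $(\eta t,t]$.

*Mark* a bin contained in $X$, together with its members, if it is uncovered, or has excess in $(\eta t,t]$, or has a member in $(0,\frac13+\eta]$. Every bin has total size below $2b$, so it has at most five members in $(\frac13,1)$. By (5), only $O(\eta)n$ items are marked.

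Call an item *loose* if its excess is greater than $t$. All loose items belong to $X$. An unmarked bin of $X$ with three or more members has excess greater than $3\eta$. By minimality, it contains a loose item in $(\frac13+\eta,\frac12)$. We claim that there are only $O(\eta)n$ loose items in this interval.

Cut $(\frac13+\eta,\frac12)$ into at most $1/t$ disjoint intervals of length at most $t$. Consider one that contains loose items. Let $H=[y,y']$ be the smallest closed interval containing them, and put $H'=[1-y',1-y]$. Any item in $H'$, together with a loose item at $y'$, forms a covered pair of excess at most $t$. Since this pair does not block, $H'$ has no loose item.

Each unmarked item of $X$ in $H'$ therefore has excess at most $\eta t$. So its bin has exactly two members, and its partner lies in $[y,y'+\eta t]$. These partners are distinct items of $X$, and none is loose. By (5), the numbers of items of $X$ in $[y,y'+\eta t]$ and in $H'$ differ by at most $\eta tn+o(n)$. Hence
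$$\#\{\text{loose items in }H\}\le\eta tn+o(n)+\#\{\text{marked items in }H'\}.$$
The intervals $H'$ are disjoint, and their number is at most $1/t$, which is bounded in terms of $\eta$. Summing proves the claim.

So all but $O(\eta)n$ of the $n/2+o(n)$ items of $X$ are in covered pairs. It follows that $p(\pi)\ge n/6+n/4-O(\eta)n$. Since $\eta$ is arbitrary and $OPT\le n/2$, the theorem follows. ∎

## 6 Selfish bin packing

Lemma 4 allows the window $T$ to lie below $b$, so it also applies to packing with bins of capacity $b$. Recall that the outputs of the Subset Sum heuristic are the strong equilibria of selfish bin packing [8].

**Theorem 5.** *For sizes independent and uniform on $(0,1)$, whp the Subset Sum heuristic uses more than $1.1$ times the optimal number of bins. For sizes independent and uniform on $\{1,\dots,b-1\}$ with $b\gg n$, whp it uses more than $1.028$ times the optimal number, however ties are broken.*

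*Proof.* By the rounding in Corollary 2, real sizes may be replaced by integer sizes with $b=5^n$. Pairing as in Lemma 2, now leaving the largest items alone, shows that the optimal number of bins is $n/2+o(n)$ whp.

Take $T=\{b-D,\dots,b\}$ in Lemma 4. The heuristic produces bins in non-increasing order of total size, so the items outside its tight bins contain no tight set. Define $c_k$ and $\Lambda$ as before, counting all bins. Lemmas 4 and 5 give $2\Lambda\ge\theta-o(1)$, where $\theta=23/105$ for real sizes and $\theta=1/7$ for $b\gg n$.

Suppose the heuristic uses $(1+t)n/2$ bins, of which $\sigma n$ hold a single item. The count leading to (2) gives $t=\sigma-2\Lambda$.

Measured in bins, the total unused space is $tn/2+o(n)$. By (1), the bins with a single item leave at least $\sigma^2n/2-o(n)$ unused, even if they hold the largest items. Therefore
$$t\ge\sigma^2-o(1)\qquad\text{and}\qquad\sigma(1-\sigma)\ge\theta-o(1).$$
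For large $n$ the second inequality forces $\sigma>0.32$ when $\theta=23/105$, and $\sigma>0.17$ when $\theta=1/7$. The first then gives $t>0.1$ and $t>0.028$ respectively. ∎

## 7 Further discussions

On uniform instances, strong equilibria do better than the worst-case ratio $1/2$. However, once there are at least about as many possible sizes as items, all of them lose a constant fraction of the welfare. Finer sizes make the best equilibrium worse still: it attains at least $5/6$ of the optimum for $n\ll b\ll n^2$, and at most $57/70<5/6$ for $b\gg n^3$.

The following questions remain open.

1. What is $PoS^{SNE}$ for $n\ll b\ll n^2$? We conjecture that it tends to $5/6$.
2. For real sizes, does the ratio in Corollary 2 converge, and to which point of $[3/4,\,82/105]$? Convergence is also open for the packing ratio in Theorem 5.
3. Is $b=o(n^3)$ the whole range in which $PoA^{SNE}$ tends to $3/4$?
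4. For which continuous size distributions is the strong equilibrium asymptotically optimal?
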